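# Delayed Decoding in the Energy Harvesting Diamond Channel

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the energy harvesting Gaussian diamond channel with full-duplex relays and unlimited batteries and data storage. The channel gains vary over the slots and are known in advance, so the stronger relay may change with time. We ask whether the relays need to store anything beyond the bits they can decode at the end of each slot. First, we find the maximum offline throughput over all decode-and-forward codes, i.e., codes in which each relay decodes some independent parts of the message at prescribed times. It is the value of a convex program. In the optimal scheme, the weaker relay of a slot stores its received signal and decodes it layer by layer in later slots. The converse rests on a capacity theorem for the non-degraded first hop with common and private messages due at every slot. Second, we show that slot-by-slot decoding attains this maximum if one relay is always the stronger. Finally, we show that slot-by-slot decoding always attains at least 7/9 of the maximum, and that the constant 7/9 cannot be improved.

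## I. INTRODUCTION

We study the cooperative energy harvesting diamond channel of Gurakan and Ulukus [1]. A source reaches a destination through two relays, which store data and can transmit their common data coherently. In [1], one relay is stronger in all slots, and the relays store the bits that they decode at the end of each slot. A relay with memory could also keep a signal that it cannot decode yet. We ask what this second kind of storage is worth, especially when the relays take turns being the stronger one. The tradeoff comes from energy causality. Waiting lets the relays acquire more common data, but energy harvested early is best used on data that is available early.

Offline power control with energy harvesting has been developed for fading links in [2], broadcast channels in [3], and two-hop links in [4]. In [5], two half-duplex parallel relays are studied with constant gains and no coherent transmission. In [1], the broadcast and multiple access scheme of [6] is optimized with data buffers. Fading diamond channels appear in [7], which schedules half-duplex buffered relays, and in [8], which uses layered codes for unknown gains and a one-block delay. Closest to our converse is [9], which gives the capacity region of two reversely degraded broadcast channels with common and private messages. Its power allocation is studied in [10], and a three-receiver version in [11]. These works have one common message and one deadline. Unequal decoding times are treated for a single message in [12], and an inner bound for general networks is given in [13]. Accumulating mutual information at relays is a known technique [14]. Here we determine its optimal form and its largest possible benefit in the diamond channel.

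In this paper, we first find the capacity region of the first hop when a common message and two private messages are due at the end of each of $N$ slots. This extends the Gaussian result of [9] from one deadline to $N$ deadlines. Next, we use it to obtain the maximum decode-and-forward throughput. For constant gains, this shows that the optimization problem posed in [1] cannot be beaten by any decode-and-forward code. For varying gains, the two superposition layers of [1] are replaced by one layer per decoding time. Finally, we show that the worst-case ratio of the slot-by-slot throughput to the maximum is exactly 7/9. Our optimality claims are within decode-and-forward as defined below. They do not cover amplification, compression, or the correlated codebooks of [15].

## II. SYSTEM MODEL

There are $N$ slots, each with $n$ real channel uses on either hop. The hops do not interfere, and slot $i$ of the second hop follows slot $i$ of the first. Thus, as in [1], data received in slot $i$ may be forwarded in slot $i$. Relay $k\in\{1,2\}$ and the destination receive

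$$Y_{ki}=X_i+N_{ki},\qquad \bar Y_i=\sqrt{h_{1i}}\,\bar X_{1i}+\sqrt{h_{2i}}\,\bar X_{2i}+\bar N_i. \tag{1}$$

The noises are independent white Gaussian, with variances $\sigma_{ki}^2>0$ and $1$, respectively. We write $k(i)$ for the stronger relay in slot $i$, with ties broken arbitrarily, and $a_i\le b_i$ for the two first-hop noise variances. Rates are in nats divided by $n$, and $f(x)\triangleq\frac12\ln(1+x)$.

In slot $i$, the source harvests $nE_i$ and relay $k$ harvests $n\bar E_{ki}$. All gains and arrivals are known in advance, and batteries and memories are unlimited. The powers of all codewords must satisfy energy causality:

$$\sum_{i\le\tau}P_i\le\sum_{i\le\tau}E_i,\qquad \sum_{i\le\tau}\bar P_{ki}\le\sum_{i\le\tau}\bar E_{ki},\qquad\forall\tau,k. \tag{2}$$

We index common data by $j=0$ and data private to relay $k$ by $j=k$. The capacity region $\mathcal M_i$ of slot $i$ of the second hop [16] consists of the triples $(\bar r_0,\bar r_1,\bar r_2)\ge0$ such that, for some $0\le q_k\le h_{ki}\bar P_{ki}$,

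$$\bar r_k\le f(q_k),\qquad \bar r_1+\bar r_2\le f(q_1+q_2),\qquad \bar r_0+\bar r_1+\bar r_2\le f(q_1+q_2+Q), \tag{3}$$

where $Q=\big(\sqrt{h_{1i}\bar P_{1i}-q_1}+\sqrt{h_{2i}\bar P_{2i}-q_2}\big)^2$.

In a *decode-and-forward code*, the uniform message bits are partitioned into parts $W_{uv}$, where $u,v\in\{1,\dots,N,\infty\}$ are not both $\infty$. Relay 1 decodes $W_{uv}$ after slot $u$ and relay 2 after slot $v$, where $\infty$ means never. A relay decodes using everything it has received, and transmits an arbitrary function of the parts it has decoded so far. The source encoder is arbitrary, and the destination decodes after slot $N$. We denote by $T$ the supremum of the total rates for which all decoding error probabilities vanish as $n\to\infty$.

In *slot-by-slot decoding*, a broadcast code turns slot $i$ of the first hop into two noiseless links. One has rate $c_i$ and reaches both relays. The other has rate $p_i$ and reaches relay $k(i)$. For some $z\in[0,P_i]$,

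$$p_i\le f(z/a_i),\qquad c_i\le f\Big(\frac{P_i-z}{b_i+z}\Big). \tag{4}$$

Any decode-and-forward code may be used over these links. For instance, the source may create common data by sending the same bits privately to each relay in different slots. We denote the best resulting throughput by $T_{\rm slot}$. Clearly, $T_{\rm slot}\le T$.

## III. MAXIMUM THROUGHPUT AND OPTIMAL LAYERING

We begin with the first hop alone. Consider $3N$ independent uniform messages $M_{jt}$. By the end of slot $t$, both relays must decode $M_{0t}$ and relay $k$ must decode $M_{kt}$. We call $\mathbf R=(R_{jt})$ *achievable with powers* $\mathbf P$ if there are codes whose rates tend to $\mathbf R$, whose error probabilities vanish, and for which $\limsup_n \mathbb E\|X_i\|^2/n\le P_i$.

A *layered policy* is a choice of levels

$$P_i=z_{i,i-1}\ge z_{ii}\ge\dots\ge z_{iN}\ge0,\qquad\forall i.$$

For $t\ge i$, layer $(i,t)$ occupies the power interval $[z_{it},z_{i,t-1}]$ and is decoded by the weaker relay after slot $t$. The private layer occupies $[0,z_{iN}]$. The rates of the policy are

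$$r_{0t}=\min_{k=1,2}\sum_{i\le t}J_{kit},\qquad r_{kt}=\mathbf 1\{k=k(t)\}\,f(z_{tN}/a_t), \tag{5}$$

where

$$J_{kit}\triangleq f\Big(\frac{z_{i,t-1}-z_{it}}{\sigma_{ki}^2+z_{it}}\Big).$$

**Lemma 1** *The rates in (5) are achievable with powers $\mathbf P$.*

**Proof:** Omit the empty layers and fix a small $\epsilon>0$. Each layer has an independent Gaussian codebook whose power is the length of its interval. Layer $(i,t)$ carries an independent uniform random hash of $M_{0t}$ of rate $J_{k(i)it}-\epsilon$. The private layer carries $M_{k(i)i}$ at rate $f(z_{iN}/a_i)-\epsilon$. The source sends the sum of the codewords. The stronger relay successively decodes all hashes and its private message at the end of slot $i$. The weaker relay stores its received signal.

After slot $t$, relay $k$ already knows $M_{01},\dots,M_{0,t-1}$ and subtracts their layers from its stored signals. It then tests each candidate for $M_{0t}$ against each slot $i\le t$. If $k=k(i)$, the hash must match. Otherwise, the codeword of the hash must be jointly typical with the residual signal.

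The true message passes with probability tending to one. Since $J_{k(i)it}\ge J_{kit}$, a wrong candidate passes the test of slot $i$ with probability at most $2\exp(-n(J_{kit}-\epsilon))$, including hash collisions. Given the messages, these tests are independent across slots. By the union bound, any rate below $r_{0t}-N\epsilon$ is decodable at both relays. We let $\epsilon\to0$. ∎

The rates in (5) are not concave in the levels. To obtain a convex description, we define $D_i(z)=f(z/b_i)$ and $G_i(z)=f(z/a_i)-f(z/b_i)$. Then $G_i=\phi_i\circ D_i$, where

$$\phi_i(d)=\tfrac12\ln\Big(\frac{b_i}{a_i}-\Big(\frac{b_i}{a_i}-1\Big)e^{-2d}\Big)$$

is concave and non-decreasing. We call the numbers $(d_{it},g_{it})$, $i-1\le t\le N$, *admissible* if they are non-negative, non-increasing in $t$, and satisfy

$$d_{i,i-1}\le f(P_i/b_i),\qquad g_{it}\le\phi_i(d_{it}). \tag{6}$$

Write $\Delta d_{it}=d_{i,t-1}-d_{it}$ and $\Delta g_{it}=g_{i,t-1}-g_{it}$. Let $\mathcal R(\mathbf P)$ be the set of $\mathbf r\ge0$ such that, for some admissible numbers,

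$$r_{0t}\le\sum_{i\le t}\Delta d_{it}+\min_{k=1,2}\sum_{i\le t:\,k(i)=k}\Delta g_{it},\qquad r_{kt}\le\mathbf 1\{k=k(t)\}(d_{tN}+g_{tN}). \tag{7}$$

This set is compact and convex.

**Lemma 2** *The rates of every layered policy lie in $\mathcal R(\mathbf P)$. Conversely, for each $\mathbf r\in\mathcal R(\mathbf P)$, some layered policy has rates $\mathbf r'$ with $\sum_{t\le\tau}r'_{jt}\ge\sum_{t\le\tau}r_{jt}$ for all $j,\tau$.*

**Proof:** For the first claim, take $d_{it}=D_i(z_{it})$ and $g_{it}=G_i(z_{it})$.

For the second, fix $i$ and drop it from the subscripts. Define $z^*$ by $f(z^*/a)=d_N+g_N$. Let $\zeta_t$ be the smallest $z\ge0$ with $G(z)=g_t$. By (6), $\zeta_t$ exists, $D(\zeta_t)\le d_t$, and $z^*,\zeta_t\le P$. The levels $z_t=\max\{z^*,\zeta_t\}$, $t\ge i$, are non-increasing and give a private rate of at least $d_N+g_N$.

Let $\delta_{i-1}=0$, and let $\delta_t=G(z_t)-g_t=(G(z^*)-g_t)^+$ for $t\ge i$. This sequence is non-decreasing. We have $D+G\le d_t+g_t$ at both $z^*$ and $\zeta_t$, and $G(P)\ge g_{i-1}$. Hence, for $t\ge i$,

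$$D(z_t)\le d_t-\delta_t,\qquad G(z_{t-1})-G(z_t)\ge\Delta g_t-(\delta_t-\delta_{t-1}).$$

Now restore the index $i$ and sum the bound on $r_{0t}$ in (7) over $t\le\tau$. On passing to the new levels, the minimum terms lose at most $\sum_{i\le\tau}\delta_{i\tau}$ in total. The other terms telescope and gain at least this amount. ∎

Data may be delivered early, and common data may stand in for private data. Accordingly, we write $\mathbf R\preceq\mathbf r$ if

$$\sum_{j=0}^2\sum_{t\le t_j}R_{jt}\le\sum_{j=0}^2\sum_{t\le t_j}r_{jt}\qquad\text{whenever } 0\le t_1,t_2\le t_0\le N. \tag{8}$$

Let the supply $r_{0t}$ be allowed to serve any demand $R_{jt'}$ with $t'\ge t$, and let $r_{kt}$ be allowed to serve $R_{kt'}$ with $t'\ge t$. By the max-flow min-cut theorem, all demands can be served exactly when (8) holds.

The direct part of the next theorem therefore follows from Lemma 1. Its converse is proved in the Appendix.

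**Theorem 1** *A vector $\mathbf R\ge0$ is achievable with powers $\mathbf P$ if and only if $\mathbf R\preceq\mathbf r$ for the rates $\mathbf r$ of some layered policy.*

### A. End-to-End Throughput

In a decode-and-forward code, the relays may learn the same part at different times, and they may code across slots. The next lemma reduces this to the setting of Theorem 1. It uses the polymatroid structure of multiple access channels, as in [17].

**Lemma 3** *Suppose that decode-and-forward codes achieve a total rate $T'$. Then there are powers satisfying (2) and a vector $\bar{\mathbf r}$ with sum $T'$ such that $\bar{\mathbf r}$ is achievable on the first hop and $(\bar r_{0i},\bar r_{1i},\bar r_{2i})\in\mathcal M_i$ for all $i$.*

**Proof:** Replace the estimates of the relays by the true parts. The error probability at the destination still vanishes. For a set $\mathcal A$ of parts, let

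$$\psi_i(\mathcal A)=\tfrac1n I(W_{\mathcal A};\bar Y_i\mid W_{\mathcal A^c}).$$

Since the parts are independent, $\psi_i$ is non-decreasing and submodular, with $\psi_i(\emptyset)=0$. We pass to a subsequence along which these functions, the rates of the parts, and all second moments below converge. By Fano's inequality and the independence of the noises, the limiting rates satisfy $R(\mathcal A)\le\sum_i\psi_i(\mathcal A)$ for all $\mathcal A$.

The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids [18, Theorem 44.6]. That is, $R=\sum_iR^{(i)}$ with $R^{(i)}\ge0$ and $R^{(i)}(\mathcal A)\le\psi_i(\mathcal A)$ for all $\mathcal A$.

Fix $i$. Let $\mathcal A_0$ be the parts known to both relays by slot $i$, and $\mathcal A_k$ those known only to relay $k$. The remaining parts have $\psi_i=0$. Put $\bar r_{ji}=R^{(i)}(\mathcal A_j)$ and

$$q_k=\tfrac{h_{ki}}{n}\,\mathbb E\big\|\bar X_{ki}-\mathbb E[\bar X_{ki}\mid W_{\mathcal A_0}]\big\|^2.$$

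The two inputs are independent given $W_{\mathcal A_0}$. The Gaussian maximum entropy bound gives $\psi_i(\mathcal A_k)\le f(q_k)$ and $\psi_i(\mathcal A_1\cup\mathcal A_2)\le f(q_1+q_2)$. By the Cauchy–Schwarz inequality, the total received signal power is at most $q_1+q_2+Q$. Thus, (3) holds.

Finally, cut each part into $N$ bit strings with limiting rates $R^{(i)}$, leaving string $i$ empty if neither relay knows the part by slot $i$. Let $M_{ji}$ collect the $i$th strings of the parts in $\mathcal A_j$. The given code delivers each $M_{ji}$ by its deadline, so $\bar{\mathbf r}$ is achievable. ∎

**Theorem 2** *The maximum decode-and-forward throughput is*

$$\begin{aligned}T=\max\quad&\sum_{i=1}^N\bar r_{0i}+\bar r_{1i}+\bar r_{2i}\\ \text{s.t.}\quad&\sum_{i\le\tau}\bar r_{ji}\le\sum_{i\le\tau}r_{ji},\quad\forall j,\tau\\ &(\bar r_{0i},\bar r_{1i},\bar r_{2i})\in\mathcal M_i,\quad\forall i\\ &\mathbf r\in\mathcal R(\mathbf P),\quad (2).\end{aligned} \tag{9}$$

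*This is a convex program in $O(N^2)$ variables, and its optimum is attained by a layered policy.*

**Proof:** By Lemma 2, we may take $\mathbf r$ in (9) to be the rates of a layered policy. For achievability, we use Lemma 1 on the first hop, one buffer for each $j$, and a code for $\mathcal M_i$ in slot $i$. We back off the powers slightly and replace any codeword that exceeds its power by zero, so that (2) holds for all codewords.

For the converse, Lemma 3 and Theorem 1 give $\bar{\mathbf r}\preceq\mathbf r$ for a layered policy. Serve the demands $\bar{\mathbf r}$ from the supplies $\mathbf r$. Relabel as common every portion of a private demand that is served by a common supply. This preserves (3) and the total rate, and yields the data causality constraints in (9).

Convexity follows from the concavity and monotonicity of $f$, $\phi_i$ and the geometric mean. ∎

**Corollary 1** *If one relay is at least as strong as the other in every slot, then $T=T_{\rm slot}$. For constant gains, $T$ equals the value of problem (11) of [1].*

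**Proof:** Take $k(i)=1$ for all $i$. The minimum in (5) is attained at $k=2$, so

$$\sum_{t\le\tau}r_{0t}=\sum_{i\le\tau}\big(D_i(P_i)-D_i(z_{i\tau})\big).$$

For fixed private layers, this is largest when $z_{ii}=z_{iN}$ for all $i$, which gives (4). Also $\bar r_{2i}=0$, so we may set $q_2=0$ in (3). This is the extended multiple access region used in [1]. ∎

### B. Priorities and the Number of Layers

In [1], one priority per slot determines one cut-off power. We now give the general rule, using marginal utilities as in [19]. Let $\mathcal W$ be the cone of weights $w_{jt}\ge0$ that are non-increasing in $t$ and satisfy $w_{0t}\ge w_{1t},w_{2t}$. Taking level sets shows that $\mathcal W$ is generated by the coefficient vectors in (8).

Split each common weight as $w_{0t}=\alpha_{1t}+\alpha_{2t}$ with $\alpha_{kt}\ge0$, and define

$$u_i(z)=\frac12\max\Big\{\max_{t\ge i}\Big(\frac{\alpha_{1t}}{\sigma_{1i}^2+z}+\frac{\alpha_{2t}}{\sigma_{2i}^2+z}\Big),\ \frac{w_{k(i)i}}{a_i+z}\Big\}. \tag{10}$$

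The terms correspond to the layers $(i,i),\dots,(i,N)$ and the private layer, in this order.

**Lemma 4** *For $\mathbf w\in\mathcal W$, the largest achievable $\mathbf w\cdot\mathbf R$ is $\min_\alpha\sum_i\int_0^{P_i}u_i(z)\,dz$. For a minimizing $\alpha$, every layered policy that maximizes $\mathbf w\cdot\mathbf r$ assigns almost every level $z$ to a layer attaining the maximum in (10).*

**Proof:** For admissible numbers, let

$$L=\sum_i\Big[\sum_{t\ge i}\big(w_{0t}\Delta d_{it}+\alpha_{k(i)t}\Delta g_{it}\big)+w_{k(i)i}(d_{iN}+g_{iN})\Big].$$

When (7) holds with equality, $\mathbf w\cdot\mathbf r=\min_\alpha L$. For a layered policy, $L$ integrates over each layer the corresponding term of (10). Hence, $\mathbf w\cdot\mathbf r\le L\le\sum_i\int u_i$.

After multiplication by $2(b_i+z)$, the terms of (10) become lines in $\xi=(b_i-a_i)/(a_i+z)$. These are $w_{0t}+\alpha_{k(i)t}\xi$ and $w_{k(i)i}(1+\xi)$. A line with $w_{0t}<w_{k(i)i}$ lies strictly below the private line. The remaining intercepts are non-increasing in the order of the layers. The index of the first maximizing layer is therefore non-decreasing in $\xi$.

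Assigning each level to this layer gives a layered policy with $L=\sum_i\int u_i$. By the minimax theorem over the admissible numbers,

$$\max\mathbf w\cdot\mathbf r=\min_\alpha\max L\ge\min_\alpha\sum_i\int u_i.$$

Both claims now follow from Lemma 2 and Theorem 1. ∎

The number of layers needed in Theorem 1 is unbounded. Let $a_i=1$ and $b_i=2$ for all $i$, with $k(1)=1$ and $k(i)=2$ for $i\ge2$. Fix $P_1=1=z_0>z_1>\dots>z_N=0$. For $i\ge2$, choose $P_i$ so that $G_i(P_i)=G_1(z_{i-1})-G_1(z_i)$. Take zero private weights and

$$w_{01}=2N,\qquad w_{0,t+1}=w_{0t}-\frac1{1+z_t},\qquad\alpha_{1t}=t-1.$$

In slot 1, layer $(1,t)$ is the unique maximizer in (10) on $(z_t,z_{t-1})$. In each slot $i\ge2$, layer $(i,i)$ is the unique maximizer throughout.

For this policy, the two sums in (5) agree for $t\ge2$. For $t=1$, the minimum is at $k=2$ and $\alpha_{11}=0$. Thus, $\mathbf w\cdot\mathbf r=\sum_i\int u_i$. By Lemma 4, this is the only optimal layered policy. Relay 2 decodes its first received signal in $N$ stages.

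## IV. THE COST OF SLOT-BY-SLOT DECODING

We now determine how much can be lost by storing only bits.

**Theorem 3** *For all $N$, all gains and all energy arrivals, $T_{\rm slot}\ge\frac79T$. The constant cannot be increased, even for $N=2$.*

### A. Lower Bound

We replace each unit of common data by a mixture $\mathbf v=(v_0,v_1,v_2)\ge0$ of common and private data that fits the same resources on both hops.

For the first hop, let $x_k,y_k\ge0$. Let $\mathcal K(x,y)$ be the set of $\mathbf v\ge0$ such that, for some $\lambda_k\in[0,1]$ and $\delta,\eta_k\ge0$,

$$v_0+\eta_1+\eta_2\le\sum_k(1-\lambda_k)y_k+\delta,\qquad v_k+\delta\le\lambda_kx_k+\eta_k. \tag{11}$$

Such a $\mathbf v$ can be delivered over a common link of rate $\sum_k(1-\lambda_k)y_k$ and private links of rates $\lambda_kx_k$. Here, $\delta$ is common data duplicated on the private links, and $\eta_k$ is private data sent on the common link. There is no circular use of the links: lowering $\delta$ and one $\eta_k$ equally preserves (11), so we may assume $\delta=0$ or $\eta_1=\eta_2=0$.

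For the second hop, let $\rho_k\ge0$ with $\rho_1+\rho_2=1$, and define

$$\mathcal B(\rho)=\Big\{\mathbf v\ge0:\ v_k\le\rho_k^2,\ \ v_0\le\Big(\sqrt{\rho_1^2-v_1}+\sqrt{\rho_2^2-v_2}\Big)^2\Big\}.$$

Both sets are convex and contain $0$. On $\mathcal B(\rho)$, we have $v_0+v_1+v_2\le1$.

**Lemma 5** *If $x_1+y_2\ge1$ and $x_2+y_1\ge1$, then some $\mathbf v\in\mathcal K(x,y)\cap\mathcal B(\rho)$ has $v_0+v_1+v_2\ge7/9$.*

**Proof:** Assign multipliers $\pi_0,\pi_1,\pi_2\ge0$ to (11). By Farkas' lemma, eliminating $\delta$ and $\eta_k$ restricts them to $\pi_1,\pi_2\le\pi_0\le\pi_1+\pi_2$. The pair $(\lambda,\mathbf v)$ ranges over a compact convex set. By the minimax theorem, the largest sum is the infimum over such $\pi$ of $A_1+A_2+B$, where

$$A_k=\max\{\pi_0y_k,\pi_kx_k\},\qquad B=\max_{\mathbf v\in\mathcal B(\rho)}\sum_j(1-\pi_j)v_j.$$

Capping each $\pi_j$ at 1 preserves the restrictions, leaves $B$ unchanged, and does not increase $A_k$. We therefore assume $\omega_j\triangleq1-\pi_j\ge0$.

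The set $\mathcal B(\rho)$ contains $(1,0,0)$ and $(0,\rho_1^2,\rho_2^2)$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$B\ge\kappa\triangleq\max\Big\{\omega_0,\ \frac{\omega_1\omega_2}{\omega_1+\omega_2}\Big\}.$$

Let $\beta=1-\kappa$, so that $\pi_k\le\beta\le\pi_0$. Let $\gamma_k=\beta-\pi_k=\omega_k-\kappa\ge0$. Then

$$\gamma_1+\gamma_2\le\beta,\qquad\gamma_1\gamma_2=\omega_1\omega_2-\kappa(\omega_1+\omega_2)+\kappa^2\le(1-\beta)^2. \tag{12}$$

Put $\ell=\beta-A_1-A_2$. Since $A_1+A_2+B\ge1-\ell$, it suffices to prove $\ell\le2/9$.

Assume $\ell>0$. From $A_1\ge\pi_1(1-y_2)$ and $A_2\ge\beta y_2$, we get $\beta A_1+\pi_1A_2\ge\beta\pi_1$. This rearranges to $\gamma_1A_1\ge(\beta-\gamma_1)\ell$. Likewise, $\gamma_2A_2\ge(\beta-\gamma_2)\ell$. Since $\beta\ge\ell>0$, both $\gamma_k$ are positive.

Dividing by $\gamma_k$ and adding gives $\beta-\ell\ge\ell(\beta/\gamma_1+\beta/\gamma_2-2)$. With (12),

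$$\frac1\ell\ge\frac1{\gamma_1}+\frac1{\gamma_2}-\frac1\beta\ge\max\Big\{\frac3\beta,\ \frac2{1-\beta}-\frac1\beta\Big\}\ge\frac92.$$

The last step uses the first term for $\beta\le2/3$ and the second for $\beta\ge2/3$. ∎

**Proof of the lower bound in Theorem 3:** Take an optimal layered policy for (9). By data causality, there are amounts $F_{ti}\ge0$, $t\le i$, of common data decoded after slot $t$ and forwarded in slot $i$. They satisfy $\sum_iF_{ti}\le r_{0t}$ and $\sum_tF_{ti}=\bar r_{0i}$.

*First hop:* For each $t$ with $r_{0t}>0$, let

$$x_k^t=\frac1{r_{0t}}\sum_{i\le t:\,k(i)=k}J_{kit},\qquad y_k^t=\frac1{r_{0t}}\sum_{i\le t:\,k(i)=k}J_{3-k,i,t}.$$

By (5), these satisfy the hypothesis of Lemma 5. We claim that slot-by-slot decoding can deliver any vector of $r_{0t}\mathcal K(x^t,y^t)$ by slot $t$, simultaneously for all $t$, in addition to the original private data.

Let $\lambda_k^t$ be the fractions required in (11), chosen arbitrarily if $r_{0t}=0$. In slot $i$, set $\lambda(z)=\lambda_{k(i)}^t$ on layer $(i,t)$, and $\lambda(z)=1$ on the private layer. The link rates needed in this slot are

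$$p_i=\int_0^{P_i}\frac{\lambda(z)\,dz}{2(a_i+z)},\qquad c_i=\int_0^{P_i}\frac{(1-\lambda(z))\,dz}{2(b_i+z)}.$$

Define $z^*$ by $f(z^*/a_i)=p_i$. Since $(a_i+z)/(b_i+z)$ is non-decreasing,

$$\int_0^{P_i}\frac{\lambda(z)-\mathbf 1\{z\le z^*\}}{2(a_i+z)}\Big(\frac{a_i+z}{b_i+z}-\frac{a_i+z^*}{b_i+z^*}\Big)dz\ge0.$$

This gives $c_i\le D_i(P_i)-D_i(z^*)$. Thus, (4) holds and the claim follows.

*Second hop:* Fix a slot $i$ with $\bar r_{0i}>0$. Lowering $q_1$ or $q_2$ in (3) only relaxes the last constraint. Since $f$ is subadditive, we can lower them until $\bar r_{1i}+\bar r_{2i}=f(q_1+q_2)$ while keeping $\bar r_{ki}\le f(q_k)$. Then $Q>0$. By concavity, for $0\le q\le q_1+q_2$ and $\theta\in[0,1]$,

$$f(q+\theta Q)-f(q)\ge\theta\big(f(q_1+q_2+Q)-f(q_1+q_2)\big)\ge\theta\,\bar r_{0i}. \tag{13}$$

Let $\rho_k^i=\sqrt{(h_{ki}\bar P_{ki}-q_k)/Q}$. For $\mathbf v\in\mathcal B(\rho^i)$, replacing $q_k$ by $q_k+v_kQ$ leaves a coherent power of at least $v_0Q$. Hence, by (13),

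$$(0,\bar r_{1i},\bar r_{2i})+\bar r_{0i}\mathbf v\in\mathcal M_i.$$

*Combining the hops:* For each $F_{ti}>0$, use Lemma 5 to choose $\mathbf v^{ti}\in\mathcal K(x^t,y^t)\cap\mathcal B(\rho^i)$ with sum at least $7/9$. By convexity,

$$\sum_iF_{ti}\mathbf v^{ti}\in r_{0t}\mathcal K(x^t,y^t),\qquad\sum_tF_{ti}\mathbf v^{ti}\in\bar r_{0i}\mathcal B(\rho^i).$$

The data $F_{ti}\mathbf v^{ti}$ can therefore reach the relays by slot $t$ and be forwarded in slot $i$. All transmit powers are unchanged, and so is the original private data. At least $7/9$ of the throughput remains. ∎

### B. Tightness

Let $N=2$ and $h_{ki}=1$. The relay noise variances are $(1,2)$ in slot 1 and $(2,1)$ in slot 2. The source harvests $E_1=E_2=2\epsilon$. Each relay harvests nothing in slot 1 and $\bar E=(3\epsilon+2\epsilon^2)/4$ in slot 2.

Placing all source power in layers $(1,2)$ and $(2,2)$ gives the common rate $f(2\epsilon)+f(\epsilon)=f(4\bar E)$. The relays forward all of it coherently. This meets the cut-set bound of the second hop, so no relaying strategy of any kind does better in this example. Thus,

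$$T=f(4\bar E)=\tfrac32\epsilon+O(\epsilon^2).$$

Now consider slot-by-slot decoding. Let $R_0$ be the total rate decoded by both relays, and $R_k$ the rate decoded only by relay $k$. Each relay is limited by its incoming links, so $R_0+R_k\le c_1+c_2+p_k$. By (4) and $f(x)\le x/2$, we have $2c_i+p_i\le P_i/2$. Therefore,

$$2R_0+R_1+R_2\le2\epsilon. \tag{14}$$

The relays transmit only in slot 2, so $(R_0,R_1,R_2)$ satisfies (3), as in the proof of Lemma 3. With $q=q_1+q_2$, we have $Q\le2(2\bar E-q)$. Thus, $R_1+R_2\le q/2$ and $R_0+R_1+R_2\le2\bar E-q/2$, which give

$$R_0+2(R_1+R_2)\le2\bar E. \tag{15}$$

Adding (14) and (15) yields $T_{\rm slot}\le\frac76\epsilon+\frac13\epsilon^2$. Together with the lower bound, this gives $T_{\rm slot}/T\to7/9$ as $\epsilon\to0$, and completes the proof of Theorem 3. ∎

## V. CONCLUSION

We determined the offline decode-and-forward throughput of the energy harvesting diamond channel with time-varying gains. Storing decoded bits suffices when one relay is always the stronger. In general, the optimum is attained with one superposition layer per decoding time, and the weaker relay of each slot decodes its stored signal in stages. This increases the throughput by a factor of at most 9/7, and that factor is approached with two slots at low power.

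## VI. APPENDIX: PROOF OF THEOREM 1

Let $\mathbf R$ be achievable. We will show that

$$\mathbf w\cdot\mathbf R\le\max_{\mathbf r\in\mathcal R(\mathbf P)}\mathbf w\cdot\mathbf r,\qquad\forall\,\mathbf w\in\mathcal W. \tag{16}$$

This suffices. The set of real vectors that are $\preceq$ some point of $\mathcal R(\mathbf P)$ is closed and convex. By Farkas' lemma, every linear functional bounded above on this set lies in $\mathcal W$. Thus, (16) places $\mathbf R$ in the set, and Lemma 2 supplies a layered policy.

The proof of (16) gives the relays additional channel outputs, in the spirit of channel enhancement [20]. The outputs are revealed one at a time, in an order determined by the weights.

The error probability of a relay depends only on its own channel. We may therefore take each slot to be physically degraded. The stronger relay sees $Y_i^+$, and the weaker relay sees $Y_i^-$, which is $Y_i^+$ plus independent Gaussian noise of variance $b_i-a_i$. We write $X$ for the collection of all source inputs.

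By continuity, we assume that the $3N$ weights are positive and distinct. List the messages as $M_1,\dots,M_{3N}$, with weights $\theta_1>\dots>\theta_{3N}$, and let $M^m=(M_1,\dots,M_m)$. Let $m_i^-$ be the rank of $M_{0i}$ in this list, and $m_i^+$ the rank of $M_{k(i)i}$. Since $\mathbf w\in\mathcal W$, we have $m_i^-<m_i^+$. Moreover, $m_i^-$ increases with $i$, and $m_i^+$ increases along the slots that have the same stronger relay. Define

$$Z_m=\{Y_i^-:m_i^-\le m\}\cup\{Y_i^+:m_i^+\le m\}.$$

We call slot $i$ *open at* $m$ if $m_i^-\le m<m_i^+$. For such $m$, let

$$U_{im}=\big(M^m,\ Z_m\setminus\{Y_i^-\},\ \{Y_l^+:l<i,\ k(l)=k(i)\}\big).$$

For $m=m_i^--1$, let $U_{im}$ be empty. These collections grow with $m$ and contain no output of slot $i$. For $m_i^--1\le m<m_i^+$, define

$$d_i[m]=\tfrac1nI(X_i;Y_i^-\mid U_{im}),\qquad g_i[m]=\tfrac1nI(X_i;Y_i^+\mid Y_i^-,U_{im}).$$

Finally, with $m_{N+1}^-=3N+1$, define for $i-1\le t\le N$

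$$d_{it}=d_i\big[\min\{m_{t+1}^-,m_i^+\}-1\big],\qquad g_{it}=g_i\big[\min\{m_{t+1}^-,m_i^+\}-1\big]. \tag{17}$$

**Lemma 6** *The numbers in (17) are admissible for the powers $\mathbb E\|X_i\|^2/n$.*

**Proof:** Let $U$ be any collection of messages and outputs of slots other than $i$. The noises of slot $i$ are independent of $(X,U)$. Up to constants that do not depend on $U$, the quantities $I(X_i;Y_i^-\mid U)$ and $I(X_i;Y_i^+\mid Y_i^-,U)$ equal $h(Y_i^-\mid U)$ and $h(Y_i^+\mid Y_i^-,U)$. If $a_i=b_i$, the second quantity is simply zero. Hence, *neither quantity increases when $U$ is enlarged*. In particular, $d_i[m]$ and $g_i[m]$ are non-increasing in $m$.

The first bound in (6) is the Gaussian capacity bound. For the second, degradedness gives $d_i[m]+g_i[m]=\frac1nI(X_i;Y_i^+\mid U_{im})$. As in [21], we apply the conditional entropy power inequality

$$e^{2h(Y_i^-\mid U)/n}\ge e^{2h(Y_i^+\mid U)/n}+2\pi e(b_i-a_i).$$

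It reads $b_ie^{2d_i[m]}\ge a_ie^{2(d_i[m]+g_i[m])}+b_i-a_i$, which is $g_i[m]\le\phi_i(d_i[m])$. ∎

Let $S_m=\frac1nI(M_m;Z_m\mid M^{m-1})$. We first bound each rate in terms of $S_m$.

**Lemma 7** *If the private message $M_{kt}$ has rank $m$, then $R_{kt}\le S_m+o(1)$. If $m=m_t^-$, then*

$$R_{0t}\le S_m+\min_{k=1,2}\sum_{i\le t:\,k(i)=k}\Delta g_{it}+o(1).$$

**Proof:** In the first case, $Z_m$ contains $Y_i^-$ for all $i\le t$. It also contains $Y_i^+$ for all $i\le t$ with $k(i)=k$. It therefore contains everything that relay $k$ has received by slot $t$. The bound follows from Fano's inequality and the independence of the messages.

In the second case, fix $k$. The observations of relay $k$ are contained in $Z_m\cup\{Y_i^+:i\le t,\ k(i)=k\}$. By Fano's inequality and the chain rule,

$$R_{0t}\le S_m+\frac1n\sum_{i\le t:\,k(i)=k}I\big(M_m;Y_i^+\mid M^{m-1},Z_m,\{Y_l^+:l<i,\ k(l)=k\}\big)+o(1).$$

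A summand vanishes if $m_i^+\le m$. Otherwise, slot $i$ is open at $m$. Let $U'$ be $U_{im}$ with $M_m$ removed, so that $U'$ contains $U_{i,m-1}$. The summand equals

$$I(X_i;Y_i^+\mid Y_i^-,U')-I(X_i;Y_i^+\mid Y_i^-,U_{im})\le n\big(g_i[m-1]-g_i[m]\big)\le n\,\Delta g_{it}.$$

The last step uses $g_{i,t-1}=g_i[m-1]$ and $g_{it}\le g_i[m]$, which follow from (17). ∎

Next, we bound the weighted sum of the $S_m$.

**Lemma 8** *We have*

$$\sum_m\theta_mS_m\le\sum_i\Big[\sum_{t\ge i}w_{0t}\,\Delta d_{it}+w_{k(i)i}(d_{iN}+g_{iN})\Big].$$

**Proof:** The outputs depend on the messages only through $X$, so

$$nS_l=I(X;Z_l\mid M^{l-1})-I(X;Z_l\mid M^l).$$

Since $Z_0$ is empty and $Z_{l-1}\subseteq Z_l$, summing gives

$$n\sum_{l\le m}S_l=\sum_{l\le m}I(X;Z_l\mid Z_{l-1},M^{l-1})-I(X;Z_m\mid M^m). \tag{18}$$

There are three cases for the $l$th summand on the right.

*Case 1: $l=m_i^-$.* The new output is $Y_i^-$. The summand is at most $I(X_i;Y_i^-)=n\,d_i[m_i^--1]$.

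*Case 2: $l=m_i^+$.* The new output is $Y_i^+$. All earlier slots with the same stronger relay already have their strong outputs in $Z_{l-1}$. The conditioning is therefore exactly $(Y_i^-,U_{i,l-1})$, and the summand equals $n\,g_i[m_i^+-1]$.

*Case 3: any other $l$.* Then $Z_l=Z_{l-1}$, and the summand is zero.

Now expand the last term of (18) by the chain rule, and keep only the outputs $Y_i^-$ of the slots open at $m$. In each retained term, the conditioning is contained in $U_{im}$. By the monotonicity shown in Lemma 6,

$$I(X;Z_m\mid M^m)\ge n\sum_{i\text{ open at }m}d_i[m].$$

Together, these bounds give $\sum_{l\le m}S_l\le\sum_{l\le m}\sum_iC_{il}$ for every $m$, where

$$C_{il}=\begin{cases}d_i[l-1]-d_i[l],&m_i^-\le l<m_i^+,\\ d_i[l-1]+g_i[l-1],&l=m_i^+,\\ 0,&\text{otherwise.}\end{cases}$$

Multiply the $m$th inequality by $\theta_m-\theta_{m+1}\ge0$, with $\theta_{3N+1}=0$, and add. This gives

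$$\sum_l\theta_lS_l\le\sum_i\sum_l\theta_lC_{il}.$$

Fix $i$. The term $l=m_i^+$ contributes $w_{k(i)i}(d_{iN}+g_{iN})$. For each $t\ge i$, the indices with $m_t^-\le l<\min\{m_{t+1}^-,m_i^+\}$ have $\theta_l\le w_{0t}$. Their $C_{il}$ are non-negative and sum to $\Delta d_{it}$. This proves the bound. ∎

By Lemmas 7 and 8, $\mathbf w\cdot\mathbf R\le\mathbf w\cdot\mathbf r+o(1)$, where $\mathbf r$ is given by equality in (7) for the numbers in (17). These numbers are bounded, so they converge along a subsequence. By Lemma 6, the limit is admissible for $\mathbf P$. This proves (16) and the theorem. ∎

## REFERENCES

[1] B. Gurakan and S. Ulukus, "Energy harvesting cooperative diamond channel," 2015. Extended version: "Cooperative diamond channel with energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, 2016. Equation numbers refer to the short version.

[2] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, and A. Yener, "Transmission with energy harvesting nodes in fading wireless channels: Optimal policies," *IEEE J. Sel. Areas Commun.*, 2011.

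[3] J. Yang, O. Ozel, and S. Ulukus, "Broadcasting with an energy harvesting rechargeable transmitter," arXiv:1010.2993.

[4] D. Gündüz and B. Devillers, "Two-hop communication with energy harvesting," arXiv:1109.5484.

[5] O. Orhan and E. Erkip, "Energy harvesting two-hop communication networks," arXiv:1507.03165.

[6] B. Schein and R. Gallager, "The Gaussian parallel relay network," *IEEE ISIT*, 2000.

[7] R. Simoni, V. Jamali, N. Zlatanov, R. Schober, L. Pierucci, and R. Fantacci, "Buffer-aided diamond relay network with block fading and inter-relay interference," *IEEE Trans. Wireless Commun.*, vol. 15, pp. 7357–7372, 2016.

[8] M. Zamani and A. K. Khandani, "Broadcast approaches to the diamond channel," arXiv:1206.3719.

[9] A. El Gamal, "Capacity of the product and sum of two unmatched broadcast channels," *Probl. Inf. Transm.*, 1980.

[10] N. Jindal and A. Goldsmith, "Optimal power allocation for parallel Gaussian broadcast channels with independent and common information," *IEEE ISIT*, 2004.

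[11] R. H. Gohary and T. N. Davidson, "The capacity region of a product of two unmatched Gaussian broadcast channels with three particular messages and a common message," arXiv:0911.0660.

[12] N. Shulman and M. Feder, "Static broadcasting," *IEEE ISIT*, 2000.

[13] M. Langberg and M. Effros, "Beyond capacity: The joint time-rate region," arXiv:2101.12236.

[14] S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, "Cooperative transmission for wireless networks using mutual-information accumulation," *IEEE Trans. Inf. Theory*, 2011.

[15] W. Kang, N. Liu, and W. Chong, "The Gaussian multiple access diamond channel," arXiv:1104.3300.

[16] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, 1973.

[17] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Inf. Control*, 1979.

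[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] D. N. C. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," *IEEE ISIT*, 1997.

[20] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[21] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.
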